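# Tight Tree-Width Bounds under ETH for the VC-Dimension with Respect to $k$-Connected Subgraphs, $k\ge 3$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the problem of computing the VC-dimension of the set system formed by the vertex sets of the $k$-connected subgraphs of a graph. For every fixed $k\ge3$, we solve it in time $2^{2^{O(t\log t)}}n^{O(1)}$ on $n$-vertex graphs of tree-width $t$. We also show that time $2^{2^{o(t\log t)}}n^{O(1)}$ is impossible unless the Exponential Time Hypothesis (ETH) fails. To our knowledge, this is the first natural problem in $\mathsf{NP}$ that is fixed-parameter tractable in tree-width but, under ETH, needs a dependence larger than $2^{2^{O(t)}}$.

We then answer three questions of Munaro. The problem is polynomial on interval graphs. It is $\mathsf{NP}$-complete on planar graphs for $k=3,4,5$, and on planar bipartite graphs of maximum degree $3$ for $k=2$.

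## 1. Introduction

The VC-dimension, due to Vapnik and Chervonenkis [20], measures how freely the members of a set system can cut a subset of the ground set. Haussler and Welzl [11] applied it to the neighbourhoods in a graph. Kranakis et al. [14] extended the study to other families of subgraphs, and Munaro [17] took up the $k$-connected ones.

**Definition 1.** Let $G$ be a graph and $A\subseteq V(G)$. A subset $B\subseteq A$ is *realised* if $B=V(H)\cap A$ for some $k$-connected subgraph $H$ of $G$. The set $A$ is *shattered* if all its subsets are realised. The largest size of a shattered set is denoted by $\mathrm{VC}_{k\text{-con}}(G)$.

Graphs are finite and simple, and a $k$-connected graph has at least $k+1$ vertices. We assume that $G$ has a $k$-connected subgraph, since otherwise nothing is shattered. We study the following problem.

> **Graph $\mathrm{VC}_{k\text{-con}}$ Dimension**
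>
> **Instance:** A graph $G$ and a positive integer $s$.
>
> **Question:** Has $G$ a shattered set of size at least $s$?

For connected subgraphs of a connected graph, the dimension is within one of the maximum number of leaves of a spanning tree [14]. Munaro [17] proved that, for fixed $k$, the problem above is $\mathsf{NP}$-complete. He also expressed it in monadic second-order logic, which makes it tractable for bounded clique-width and bounded tree-width. That argument does not tell how the running time must depend on the width.

For most familiar $\mathsf{NP}$-complete problems covered by Courcelle's theorem, the dependence on the tree-width $t$ is $2^{O(t)}$ or $2^{O(t\log t)}$. Double-exponential lower bounds were at first known only higher in the polynomial hierarchy (see [16]). Foucaud et al. [8] obtained the first ones inside $\mathsf{NP}$, and Chakraborty et al. [6] showed that $2^{2^{\Theta(t)}}$ is the right dependence for Locating-Dominating Set under ETH. The VC-dimension with respect to neighbourhoods needs only $2^{O(t\log t)}$ [9].

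### 1.1. Our results

Our main result is that, for fixed $k\ge3$ and under ETH, the optimal dependence on tree-width for Graph $\mathrm{VC}_{k\text{-con}}$ Dimension is
$$2^{2^{\Theta(t\log t)}}.$$
The algorithm is in Section 3 and the lower bound in Section 4. The lower bound also holds for path-width and clique-width, and the same construction gives $\mathsf{NP}$-completeness for bounded linear mim-width.

Munaro [17] conjectured that the problem is polynomial on unit interval graphs. In Section 5 we prove this for all interval graphs, even when $k$ is part of the input. He also asked about planar graphs with $3\le k\le5$, and about planar bipartite graphs of maximum degree $3$ with $k=2$. Section 6 settles both questions.

| $k$ | Graph $G$ | Complexity | Reference |
|---|---|---|---|
| fixed | tree-width $t$ | time $2^{2^{O(t\log t)}}n^{O(1)}$ | Theorem 5 |
| fixed, $\ge3$ | path-width, tree-width or clique-width $t$ | no $2^{2^{o(t\log t)}}n^{O(1)}$ under ETH | Theorem 9, Corollary 12 |
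| fixed, $\ge3$ | bounded linear mim-width | $\mathsf{NP}$-complete | Theorem 13 |
| in the input | interval | polynomial time | Theorem 15 |
| $3,4,5$ | planar | $\mathsf{NP}$-complete | Theorem 17 |
| $2$ | planar, bipartite, $\Delta=3$ | $\mathsf{NP}$-complete | Theorem 18 |

## 2. The decision problem

We use the following known facts. Part (a) is the Expansion Lemma [21]. The other parts come from Munaro's proof that the problem is in $\mathsf{NP}$ for fixed $k$ [17], where (d) rests on [13].

**Lemma 2.**

(a) *Adding a vertex with at least $k$ neighbours to a $k$-connected graph gives a $k$-connected graph.*

(b) *The union of two $k$-connected graphs with at least $k$ common vertices is $k$-connected.*

(c) *A set is shattered if all its subsets of size at most $k+1$ are realised.*

(d) *One can decide in polynomial time whether a graph has a $k$-connected subgraph containing a given vertex set.*

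Realising a singleton gives the next fact.

**Fact 3.** *Every vertex of a shattered set $A$ has at least $k$ neighbours outside $A$.*

A *separation* of a graph is a pair $(V',V'')$ of sets that cover the vertices, such that every edge lies inside one of them. Its *order* is $|V'\cap V''|$. If the order is less than $k$, then every $k$-connected subgraph lies inside $V'$ or inside $V''$.

## 3. Graphs of bounded tree-width

The idea is that the *absence* of a $k$-connected subgraph has a short certificate, which the two sides of a separator can check independently. In the language of communication complexity, we give a co-nondeterministic protocol.

Let $H=P_1\cup P_2$, where $P_1$ and $P_2$ are induced subgraphs of $H$, and let $T=V(P_1)\cap V(P_2)$. The vertices of $P_i-T$ are *private* to side $i$. Let $B\subseteq V(H)$ and $B_i=B\cap V(P_i)$. A *solution* is a $k$-connected subgraph of $H$ containing $B$.

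**Lemma 4.** *Let $\tau=|T|+2$. From $T$ and $k$ alone, one can list a set $\mathcal C(T)$ of certificates in time $2^{O(k\tau\log\tau)}$, and there are two tests with the following properties.*

- *Test $i$ reads only a certificate, $P_i$ and $B_i$, and runs in polynomial time for fixed $k$.*
- *There is no solution if and only if some certificate passes both tests.*

*Proof.* A certificate consists of a header and a labelled rooted binary tree.

For each $i$, the header names a side that must confirm that no solution lies inside $P_i$. Side $i$ confirms this by checking that no $k$-connected subgraph of $P_i$ contains $B_i$. The other side confirms it by checking that one of its own private vertices is in $B$.

Each node $\nu$ of the tree carries a set $T_\nu$, equal to $T$ at the root. Each leaf names a side. An inner node $\nu$ satisfies $|T_\nu|\ge k$, and the sets at its children $\nu',\nu''$ are proper subsets of $T_\nu$ with union $T_\nu$. It also carries integers $\alpha_1,\alpha_2\ge0$ with
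$$\alpha_1+\alpha_2+|T_{\nu'}\cap T_{\nu''}|<k.$$

Test $i$ checks its part of the header. It then descends the tree with a set $W_i$, which at the root consists of all its private vertices. At a node $\nu$ it does the following.

1. While some non-empty $L\subseteq W_i$ has fewer than $k$ neighbours in $(W_i\setminus L)\cup T_\nu$, it deletes $L$ from $W_i$.
2. If $\nu$ is a leaf naming side $i$, it checks that $W_i=\varnothing$ or $B_i\not\subseteq W_i\cup T_\nu$.
3. If $\nu$ is an inner node, it looks for $W_i',W_i''\subseteq W_i$ with $|W_i'\cap W_i''|\le\alpha_i$ such that $(W_i'\cup T_{\nu'},\,W_i''\cup T_{\nu''})$ is a separation of $P_i[W_i\cup T_\nu]$. It fails if there are none, and otherwise hands them to the children.

Steps 1 and 3 are done by trying all separators of size less than $k$, in a fixed order, and computing components. So the tests are deterministic and polynomial. Write $H_\nu=H[W_1\cup T_\nu\cup W_2]$.

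Suppose that a certificate passes both tests and that $J$ is a solution. By the header, $J$ has private vertices on both sides. Assume $J\subseteq H_\nu$, as holds at the root. A set $L$ deleted in Step 1 misses $J$, since fewer than $k$ vertices separate it from the private vertices of the other side. In Step 3, the two separations combine into a separation of $H_\nu$ of order less than $k$, so $J$ passes to one child. Hence $J$ reaches a leaf, contradicting Step 2.

Conversely, suppose there is no solution. Then a valid header exists. We build the tree from the root while running the tests. After Step 1 at $\nu$, if some side satisfies the condition of Step 2, we make $\nu$ a leaf naming that side.

Otherwise, $W_1$ and $W_2$ are non-empty and $B\subseteq V(H_\nu)$. Since $W_1$ was not deleted, $|T_\nu|\ge k$. Thus $H_\nu$ has more than $k$ vertices and is not $k$-connected. It therefore has a separation $(V',V'')$ of order less than $k$ with $V'\setminus V''$ and $V''\setminus V'$ non-empty. Each of these two sets meets $T_\nu$, or else Step 1 would apply to its intersection with $W_1$ or with $W_2$. Put
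$$T_{\nu'}=T_\nu\cap V',\qquad T_{\nu''}=T_\nu\cap V'',\qquad \alpha_i=|W_i\cap V'\cap V''|.$$
Both tests then succeed in Step 3, and we continue with whichever sets they find. The sets $T_\nu$ shrink, so the construction ends.

It remains to count the certificates. Put $\mu_\nu=|T_\nu|-k+1$. At an inner node,
$$\mu_\nu\ge1,\qquad \mu_{\nu'},\mu_{\nu''}\le\mu_\nu-1,\qquad \mu_{\nu'}+\mu_{\nu''}\le\mu_\nu.$$
By induction, the subtree at $\nu$ has at most $\max\{0,2\mu_\nu-1\}$ inner nodes. So the tree has at most $2|T|$ inner nodes, and the sizes of the sets at its leaves sum to at most $|T|+2|T|(k-1)$. The sets at the leaves determine all the others by taking unions. Hence a certificate is described by $O(k\tau\log\tau)$ bits. $\square$

**Theorem 5.** *For fixed $k$, the number $\mathrm{VC}_{k\text{-con}}(G)$ can be computed in time $2^{2^{O(t\log t)}}n^{O(1)}$ for $n$-vertex graphs $G$ of tree-width $t$.*

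*Proof.* Compute a rooted binary tree decomposition of width $t$ with $O(n)$ nodes, in time $2^{O(t^3)}n$ [5]. For a node $x$, let $T_x$ be its bag and $V_x$ the union of the bags in its subtree.

For $B_1\subseteq A_1\subseteq V_x$, put
$$P_1=G[V_x]-(A_1\setminus B_1),\qquad T=T_x\setminus(A_1\setminus B_1).$$
The *signature* of $A_1$ has two parts. The first is $A_1\cap T_x$. The second is the set of pairs $(T,\gamma)$ such that $\gamma\in\mathcal C(T)$ passes Test 1 on $(P_1,B_1)$, where $B_1$ ranges over the subsets of $A_1$ of size at most $k+1$. There are $2^{2^{O(t\log t)}}$ signatures, and the signature of a given set can be computed in time $2^{O(t\log t)}n^{O(1)}$.

Let $A_2\subseteq V(G)\setminus V_x$ and $A=A_1\cup A_2$. A set $B\subseteq A$ is realised exactly when $G-(A\setminus B)$ has a $k$-connected subgraph containing $B$. By Lemmas 2(c) and 4, the set $A$ is not shattered if and only if there are a pair $(T,\gamma)$ in the signature and a set $B'\subseteq A_2$ such that $\gamma$ passes Test 2 on
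$$P_2=G[(V(G)\setminus V_x)\cup T]-(A_2\setminus B'),\qquad B_2=B'\cup(A_1\cap T).$$
This condition depends on $A_1$ only through its signature.

We now process the decomposition from the leaves. At $x$, list the sets $A_1\subseteq V_x$ such that $A_1\cap V_y$ is stored at $y$ for every child $y$. Store one largest listed set for each signature.

Replacing the part of a maximum shattered set inside $V_x$ by an equally large or larger set with the same signature gives a maximum shattered set. The replacement affects only $V_x\setminus T_x$, which is disjoint from $V_y$ for every node $y$ incomparable with $x$. By induction, a maximum shattered set is stored at the root. We find it using Lemma 2(c) and (d). $\square$

## 4. Lower bounds

Throughout this section $k\ge3$ is fixed. The reductions in [6, 8] name objects by *subsets* of a separator, so $p$ vertices provide at most $2^p$ names. We use the $p!$ *linear orders* instead. Permutations play a similar role, one exponential lower, in [15].

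The mechanism is as follows. Given two linear orders on $\{1,\dots,p\}$, look for a non-empty set in which every element is preceded, in at least one of the orders, by another element of the set. If the orders are equal, the least element shows that no such set exists. If they differ, an inverted pair is such a set. We make a $k$-connected subgraph perform this test. The simulation of monotone gates by degree constraints goes back to the $\mathsf P$-completeness proofs in [2, 13].

### 4.1. From networks to graphs

Let $\Gamma$ be an instance of 3-Colouring with $m\ge1$ edges. Let $S$ be a set of *switches* $s_{x,c}$, for $x\in V(\Gamma)$ and $c\in\{1,2,3\}$.

A *network* consists of a set $Q$ of *queries* and a set of *gates*. Each gate owns a list of *clauses*, and a clause is a set of gates, switches and queries. Different list entries count as different clauses, even if they are equal as sets. We require that every query lies in at least two clauses, and that a clause containing a query contains only queries.

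For $I\subseteq S\cup Q$, a set $\Sigma$ of gates is *$I$-stable* if every clause owned by a gate of $\Sigma$ meets $\Sigma\cup I$.

To turn a network into a graph $G$, first add a new gate $\Omega$ to every clause. Let $\Omega$ own one further clause, whose members are the guards defined below. Then proceed as follows.

1. Take a complete graph on $r_0,r_1,r_2,r_3$, called the *core*. Add the switches, each adjacent to $r_1,r_2,r_3$, and the queries, each adjacent to $r_1$.
2. For each clause add a vertex, its *port*, adjacent to $r_0$ and to the switches and queries in the clause. Let $\omega$ be the port of the clause owned by $\Omega$.
3. For each gate $g$, including $\Omega$, add a cycle $C_g$, and give each of its vertices one edge leaving the cycle. Three vertices are joined to $r_1,r_2,r_3$, respectively. One vertex is joined to the port of each clause owned by $g$. Two vertices are joined to the port of each clause containing $g$. The cyclic order will be chosen later.
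4. Let the *frame* $F$ consist of the vertices of the core, the ports and the vertices of the cycles. For each $v\in F\setminus\{\omega,r_1\}$, add $k+1$ *guards of $v$*, each adjacent to $v,\omega,r_1$. For each $x\in V(\Gamma)$, add three *guards of $x$*, each adjacent to $s_{x,1},s_{x,2},s_{x,3},\omega$.
5. In the version *with triangles*, add for each query $q$ a new triangle completely joined to $q$.
6. Add a set $U$ of $k-3$ vertices, each adjacent to all other vertices.

For a map $\chi:V(\Gamma)\to\{1,2,3\}$, put $S_\chi=\{s_{x,\chi(x)}:x\in V(\Gamma)\}$. Let $A_\chi$ consist of $S_\chi$, all queries and all guards. Its size $N$ does not depend on $\chi$. For $B\subseteq A_\chi$, put
$$I(B)=(S\setminus S_\chi)\cup B.$$

**Lemma 6.** *Every shattered set $A$ with $|A|\ge N$ equals $A_\chi$ for some $\chi$.*

*Proof.* A $k$-connected subgraph meeting the triangle of a query $q$ lies in the union of that triangle and $U\cup\{q\}$, which has $k+1$ vertices. Since $A$ is realised and $N>k+1$, the set $A$ avoids the triangles. Partition the other vertices into parts of four kinds:

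- $U\cup\{r_0,r_1,\omega\}$ together with the guards of $r_0$;
- any other frame vertex together with its guards;
- the switches and guards of a vertex of $\Gamma$;
- a single query.

In a part of the first two kinds, the $k+1$ guards have degree $k$ and are adjacent to all the other vertices of the part, of which there are at most $k$. By Fact 3, the part contains at most $k+1$ vertices of $A$, with equality only if they are the guards.

In a part of the third kind, the guards have degree $k+1$. If two switches are in $A$, then no guard is. So the part contains at most four vertices of $A$, with equality only for the three guards and one switch.

These bounds, together with one for each query, sum to $N$. Hence all of them are attained. $\square$

**Lemma 7.** *A subset $B$ of $A_\chi$ is realised in each of the following cases:*

(a) *$B$ contains a guard;*

(b) *$B$ contains no guard, and there is an $I(B)$-stable set $\Sigma$ such that each query in $B$ lies in at least two clauses owned by gates of $\Sigma$.*

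*Proof.* In case (a), let $\Sigma$ consist of all gates, including $\Omega$. Then, in both cases, every clause owned by a gate of $\Sigma$ meets $\Sigma\cup I(B)$.

Let $H$ be induced by the core, $I(B)$, the cycles $C_g$ with $g\in\Sigma$, and all ports with a neighbour on these cycles. In case (a) it contains the whole frame. We have $V(H)\cap A_\chi=B$. It suffices to show that $H$ is $3$-connected, since adding $U$ then gives a $k$-connected graph.

Delete a set $D$ of at most two vertices. Call a remaining vertex *good* if it is in the component containing the rest of the core. Switches are good.

Consider a cycle $C_g$ in $H$. If it loses at most one vertex, it stays connected, and one of its three disjoint edges to the core survives. If it loses two, each of its remaining vertices is adjacent to the core or to a port, and the ports are still adjacent to $r_0$. So cycle vertices are good.

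A port in $H$ is adjacent to $r_0$ and to a cycle vertex of $H$. It is therefore good unless $D$ consists of these two vertices. It also has a third neighbour in $H$: either its clause contains a gate of $\Sigma$, or the clause is owned by a gate of $\Sigma$ and meets $I(B)$. This neighbour is a cycle vertex, a switch, or a query or guard adjacent to $r_1$ or to a switch of $H$. So the port is good in that case too.

Finally, each query or guard in $H$ has three neighbours in $H$ of the types already treated, and is good. $\square$

**Lemma 8.** *Suppose that $B\subseteq Q$ is realised, as a subset of $A_\chi$, by a subgraph $H$ avoiding the triangles. Suppose also that no clause contains two members of $B$. Then there is an $I(B)$-stable set $\Sigma$ of gates of the original network such that each query in $B$ lies in a clause owned by a gate of $\Sigma$.*

*Proof.* The graph $H-U$ has minimum degree at least $3$ and contains no guard. Apart from guards and $U$, a cycle vertex has exactly three neighbours. So if $H$ meets $C_g$, it contains all vertices of $C_g$ and all ports adjacent to it. Let $\Sigma$ be the set of such gates $g$.

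Apart from guards and $U$, a port has only two neighbours that do not come from members of its clause. These are $r_0$ and a vertex on the cycle of its owner. Hence $\omega\notin V(H)$, and so $\Omega\notin\Sigma$. For the same reason, every clause whose port is in $H$ meets $\Sigma\cup I(B)$. Thus $\Sigma$ is $I(B)$-stable.

A query $q\in B$ is adjacent in $H$ to a port. The corresponding clause contains only $\Omega$ and queries, and $q$ is its only query in $H$. To have degree $3$ in $H-U$, the port needs its neighbour on the cycle of its owner. So that owner is in $\Sigma$. $\square$

### 4.2. Path-width

**Theorem 9.** *Let $k\ge3$ be fixed. Unless ETH fails, Graph $\mathrm{VC}_{k\text{-con}}$ Dimension cannot be solved in time $2^{2^{o(t\log t)}}n^{O(1)}$, even if a path decomposition of width $t$ is given.*

*Proof.* Let $p$ be the least integer with $p!\ge3m$. Assign distinct linear orders $<_{e,c}$ on $\{1,\dots,p\}$ to the pairs consisting of an edge $e$ of $\Gamma$ and a colour $c$.

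The queries are the triples $q=(x,e,c)$, where $x$ is an end of $e$. For such a query, write $s(q)=s_{x,c}$ and let $<_q$ be $<_{e,c}$. The gates are as follows, for $q\in Q$, $x\in V(\Gamma)$ and $1\le j\le p$.

| Gate | Clauses owned |
|---|---|
| $X_q$ | $\{q\}$, $\ \{q\}$, $\ \{Z_1,\dots,Z_p\}$ |
| $Y_{q,j}$ | $\{X_q\}$, $\ \{s(q)\}\cup\{Z_i:i<_qj\}$ |
| $T_x$ | $\{s_{x,1}\}$, $\ \{s_{x,2}\}$, $\ \{s_{x,3}\}$ |
| $Z_j$ | $\{Y_{q,j}:q\in Q\}\cup\{T_x:x\in V(\Gamma)\}$ |

Let $G$ be the graph of this network, with triangles. It can be built in polynomial time.

**Claim 10.** *$A_\chi$ is shattered if and only if $\chi$ is a proper colouring.*

Suppose that $\chi$ is proper and let $B\subseteq A_\chi$. By Lemma 7(a), we may assume that $B$ has no guard. If it has no query, apply Lemma 7(b) with $\Sigma=\varnothing$. If $B=\{q\}$ for a query $q$, use the clique formed by $q$, its triangle and $U$.

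In the remaining cases, apply Lemma 7(b) with $\Sigma=\{X_q:q\in B\cap Q\}\cup\Sigma'$, where $\Sigma'$ is chosen as follows.

- If $B$ contains a switch $s_{x,\chi(x)}$, then all three switches of $x$ lie in $I(B)$. Take $\Sigma'=\{T_x,Z_1\}$.
- If $B$ contains a query $q$ with $s(q)\notin S_\chi$, take $\Sigma'=\{Y_{q,1},Z_1\}$.
- Otherwise, $B$ contains distinct queries $q=(x,e,\chi(x))$ and $q'=(x',e',\chi(x'))$. Since $\chi$ is proper, their orders differ. Choose $i,j$ with $i<_qj$ and $j<_{q'}i$, and take $\Sigma'=\{Z_i,Z_j,Y_{q,j},Y_{q',i}\}$.

In each case the table shows that $\Sigma$ is $I(B)$-stable.

Conversely, suppose that both ends of $e=xy$ have colour $c$. Let $B=\{(x,e,c),(y,e,c)\}$, and suppose that $B$ is realised. A $k$-connected subgraph containing two queries avoids the triangles, so Lemma 8 gives an $I(B)$-stable set $\Sigma$ containing some $X_q$. Then $\Sigma$ contains some $Z_j$. Choose $j$ least under $<_{e,c}$.

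No gate $T_z$ is in $\Sigma$, because $s_{z,\chi(z)}\notin I(B)$. So $Y_{q,j}\in\Sigma$ for some $q$. This forces $X_q\in\Sigma$, and hence $q\in B$. Therefore $s(q)\notin I(B)$, and the second clause of $Y_{q,j}$ gives $Z_i\in\Sigma$ with $i<_{e,c}j$. This is a contradiction. $\diamond$

**Claim 11.** *For suitable cyclic orders of the cycles $C_g$, a path decomposition of $G$ of width $O(p)$ can be built in polynomial time.*

Let $W$ consist of the core, $U$, $\omega$, and the ports of the clauses owned by $Z_1,\dots,Z_p$. Call the cycles of $\Omega,Z_1,\dots,Z_p$ *long*. Set aside the guards of frame vertices. The remaining vertices outside $W$ and the long cycles fall into blocks of size $O(p)$:

- $D_x$ consists of the switches and guards of $x$, the cycle of $T_x$, and the ports of the clauses that $T_x$ owns;
- $D_q$ consists of $q$, its triangle, the cycles of $X_q,Y_{q,1},\dots,Y_{q,p}$, and the ports of the clauses that these gates own.

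Every edge between two blocks joins some $D_x$ to a block $D_q$ with $q=(x,e,c)$. List the blocks so that each $D_x$ is immediately followed by these blocks $D_q$.

The edge leaving a vertex of a long cycle in Step 3 ends in $W$ or in a block. Order each long cycle so that the vertices attached to $W$ come first, and the others follow the order of their blocks.

Now go through the list. Keep in the bag $W$, the current block, the most recent block $D_x$, and the first vertex of every long cycle. Also keep a window of two consecutive vertices on every long cycle. Advance it first over the vertices attached to $W$, and afterwards over those attached to the current block. This gives a path decomposition with bags of size $O(p)$.

Finally, a guard of a frame vertex $v$ has all its neighbours in $W\cup\{v\}$. Put it in its own copy of a bag containing $v$. $\diamond$

By Lemma 6 and Claim 10, $\Gamma$ is 3-colourable if and only if $\mathrm{VC}_{k\text{-con}}(G)\ge N$. Since $(p-1)!<3m$, we have $p\log p=O(\log(3m))$. An algorithm as in the statement would therefore solve 3-Colouring in time $2^{m^{o(1)}}|V(\Gamma)|^{O(1)}$, which contradicts ETH [12]. $\square$

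A path decomposition of width $t$ is a tree decomposition, and it yields a clique-width expression with at most $t+2$ labels [7]. This gives the following.

**Corollary 12.** *For fixed $k\ge3$ and under ETH, the lower bound of Theorem 9 holds with $t$ the tree-width or the clique-width. In particular, the exponent $t\log t$ in Theorem 5 is optimal up to a constant factor.*

### 4.3. Mim-width

For a prefix of an ordering of $V(G)$, consider the bipartite graph formed by the edges leaving the prefix. The *mim-width* of the ordering is the largest size of an induced matching in any of these graphs. The maximum number of leaves of a spanning tree can be computed in polynomial time from an ordering of bounded mim-width [4], as can many other parameters [3]. Our problem behaves differently.

**Theorem 13.** *There is a constant $w$ such that, for every fixed $k\ge3$, Graph $\mathrm{VC}_{k\text{-con}}$ Dimension is $\mathsf{NP}$-complete even if an ordering of mim-width at most $w$ is given.*

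*Proof.* Number the pairs $(e,c)$ from $1$ to $3m$, and take queries $q_1,\dots,q_{3m}$. For the $h$-th pair $(e,c)$ and each end $x$ of $e$, take a gate $P_{h,x}$ owning the clauses
$$\{q_1,\dots,q_h\},\qquad\{q_h,\dots,q_{3m}\},\qquad\{s_{x,c}\}.$$
Let $G$ be the graph of this network, without triangles.

Suppose that $\chi$ is proper and that $B\subseteq A_\chi$ contains no guard. For each $q_h\in B$, with pair $(e,c)$, choose an end $x$ of $e$ with $\chi(x)\ne c$. The corresponding gates $P_{h,x}$ satisfy Lemma 7(b). Together with Lemma 7(a), this shows that $A_\chi$ is shattered.

Conversely, suppose that $A_\chi$ is shattered. Lemma 8, applied to $\{q_h\}$, gives a stable set containing a gate $P_{h',x}$. Its first two clauses force $h'=h$, and the third gives $\chi(x)\ne c$. As $h$ is arbitrary, $\chi$ is proper. By Lemma 6, the reduction is correct.

Let $G'$ arise from $G-U$ by deleting the edges between queries and ports. Apply the argument of Claim 11 to $G'$, with $C_\Omega$ as the only long cycle. The blocks are the switches and guards of a vertex $x$, the cycle and ports of a gate $P_{h,x}$, and the single queries. We get a path decomposition whose bags have size at most an absolute constant $w_0$. Order the vertices by their first bag, and put $U$ last.

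The edges of $G'$ leaving a prefix are covered by $w_0$ vertices. An induced matching that uses a vertex of $U$ has only one edge. The deleted edges form two bipartite graphs, in each of which the ports have nested neighbourhoods. Each of these contributes at most two edges to an induced matching, one for each side of the cut on which the query may lie. So $w=w_0+4$ suffices. $\square$

## 5. Interval graphs

We identify the vertices of an interval graph with closed intervals whose ends lie in $\{1,\dots,2n\}$. For a vertex set $A$, let $d(z)$ be the number of intervals outside $A$ that contain the point $z$.

**Lemma 14.** *A non-empty set $A$ is shattered if and only if $d(z)\ge k+1$ for some point $z$ and one of the following holds.*

(i) *There are $\lambda<\rho$ such that $d\ge k$ on $[\lambda,\rho]$ and every member of $A$ meets $[\lambda,\rho]$.*

(ii) *There are points $z_0,z_1,z_2$ with $d(z_0)\ge k-1$ and $d(z_1),d(z_2)\ge k$, such that every member of $A$ contains $z_0$ and at least one of $z_1,z_2$.*

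*Proof.* Suppose that the conditions hold. A clique at $z$ realises the empty set. Let $\varnothing\ne B\subseteq A$.

In case (i), take $B$ together with the intervals outside $A$ that meet $[\lambda,\rho]$. These are at least $k+1$ intervals. After fewer than $k$ deletions they still cover $[\lambda,\rho]$, and each of them meets it, so they induce a connected graph. In case (ii), $B$ is realised by a clique at $z_0$ if $|B|\ge2$, and by a clique at $z_1$ or $z_2$ if $|B|=1$.

Conversely, let $A$ be shattered. In a $k$-connected interval graph, every maximal clique has at least $k+1$ vertices. Indeed, unless the graph is complete, the clique properly contains a separator, namely its intersection with a neighbouring maximal clique in the consecutive ordering. We may take the realising subgraphs to be induced, and so obtain:

$(*)$ If $B\subseteq A$ is a clique or is empty, then some point common to all members of $B$ has $d\ge k+1-|B|$.

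The case $B=\varnothing$ gives $z$. Let $a\in A$ have the smallest right end $\lambda$, and let $b\in A$ have the largest left end $\rho$.

Suppose that $\lambda<\rho$. In a subgraph realising $\{a,b\}$, the intervals through any point of $(\lambda,\rho)$ separate $a$ from $b$. So $d\ge k$ on $(\lambda,\rho)$, and also at its ends because the intervals are closed. This gives (i).

Otherwise, every member of $A$ contains $a\cap b=[\rho,\lambda]$, and $(*)$ for $\{a,b\}$ gives $z_0$. By $(*)$ for singletons, each member of $A$ contains a point with $d\ge k$. Let $z_1\le z_0\le z_2$ be the nearest such points on the two sides of $z_0$. If one side has none, use the other point twice. This gives (ii). $\square$

**Theorem 15.** *On interval graphs, $\mathrm{VC}_{k\text{-con}}$ can be computed in polynomial time, even if $k$ is part of the input.*

*Proof.* In Lemma 14 it suffices to consider points that are multiples of $1/2$. Try all $O(n^4)$ choices of $(z,\lambda,\rho)$ and of $(z,z_0,z_1,z_2)$. Each choice specifies which intervals may belong to $A$, and bounds the number of members of $A$ through certain points. Maximising $|A|$ is then a $0$–$1$ program whose matrix has consecutive ones in each column. Such a matrix is totally unimodular, so linear programming solves the program. $\square$

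In [14, 17] a single vertex counts as a connected subgraph. The same proof covers this convention for $k=1$: require only $d(z)\ge1$, and drop the conditions involving $z_1$ and $z_2$.

## 6. Subclasses of planar graphs

**Lemma 16.** *For $k\in\{3,4,5\}$ and $\ell\ge4$, there is a $k$-regular $k$-connected plane graph whose outer cycle is induced and has length $\ell$, and which stays connected after deleting any set of vertices of that cycle.*

*Proof.* For $k=3$ take the prism, and for $k=4$ the antiprism. For $k=5$ take three concentric cycles: an outer cycle $u_1\dots u_\ell$, a middle cycle $y_1\dots y_{2\ell}$, and an inner cycle $v_1\dots v_\ell$. With cyclic indices, join $u_i$ to $y_{2i-1},y_{2i},y_{2i+1}$, and join $v_i$ to $y_{2i},y_{2i+1},y_{2i+2}$. Only $5$-connectivity needs an argument.

Delete at most four vertices. If the middle cycle loses at most one, it stays connected and every other vertex keeps a neighbour on it. So suppose it loses at least two.

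If the outer or the inner cycle loses two, then the other one is intact and is adjacent to all middle vertices. Only two middle vertices are lost, so every remaining vertex of the damaged cycle keeps a middle neighbour.

Otherwise, the remainders of the outer and inner cycles are both connected. The first is adjacent to all middle vertices except at most one of even index. The second is adjacent to all except at most one of odd index. So every remaining middle vertex is adjacent to one of them, and some such vertex is adjacent to both. $\square$

**Theorem 17.** *For $k\in\{3,4,5\}$, Graph $\mathrm{VC}_{k\text{-con}}$ Dimension is $\mathsf{NP}$-complete on planar graphs.*

*Proof.* Independent Set is $\mathsf{NP}$-complete on connected planar graphs [10], and subdividing an edge twice raises the independence number $\alpha$ by one [19]. So we may start from a plane graph $\Gamma$ obtained from a connected graph by subdividing every edge $2k$ times. Let $\Gamma$ have $m$ edges and $\varphi$ faces.

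Place in each face $f$ a sufficiently large copy $R_f$ of the graph of Lemma 16. Choose pairwise non-adjacent *terminals* on its outer cycle. Then do the following, using each terminal once.

- Join each vertex of $\Gamma$ on the boundary of $f$ to $k$ terminals of $R_f$.
- Subdivide each edge $e$ of $\Gamma$ by a vertex $w_e$, and join $w_e$ to $k-1$ terminals in one incident face.
- Add a vertex $g_f$ adjacent to $k$ terminals of $R_f$.

Taking consecutive groups of terminals, in the order of the boundary walks, makes the resulting graph $G$ planar. We show that
$$\mathrm{VC}_{k\text{-con}}(G)=\alpha(\Gamma)+m+\varphi.$$

Let $I$ be a maximum independent set of $\Gamma$. By Lemma 2(a), $R_f$ together with the vertices of $\Gamma-I$ on the boundary of $f$ induces a $k$-connected graph. For adjacent faces, these graphs share at least $k$ of the $2k$ subdivision vertices of an original edge. By Lemma 2(b), the union $K$ of all these graphs is $k$-connected. Every vertex of $I$, every $w_e$ and every $g_f$ has at least $k$ neighbours in $K$. By Lemma 2(a), these vertices form a shattered set.

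Conversely, let $A$ be shattered. The non-terminals of $R_f$ have degree $k$ in $G$ and induce a connected graph. A terminal has $k$ non-terminal neighbours and one other neighbour. Hence a $k$-connected subgraph meeting $V(R_f)\cup\{g_f\}$ contains $V(R_f)$. As singletons are realised, $A$ has at most one vertex in $V(R_f)\cup\{g_f\}$.

Put $I=A\cap V(\Gamma)$. Since $w_e$ has degree $k+1$, Fact 3 gives $w_e\notin A$ whenever both ends of $e$ lie in $I$. Therefore
$$|A|\le\varphi+m+|I|-|E(\Gamma[I])|\le\varphi+m+\alpha(\Gamma).\qquad\square$$

For $k=2$ we reduce from Hamiltonian Circuit, as Munaro did for maximum degree $4$. A dimension count in the cycle space lets us lower the degree.

**Theorem 18.** *Graph $\mathrm{VC}_{2\text{-con}}$ Dimension is $\mathsf{NP}$-complete on planar bipartite graphs of maximum degree $3$.*

*Proof.* Hamiltonian Circuit is $\mathsf{NP}$-complete on $2$-connected cubic planar graphs [1]. Let $\Gamma$ be such a graph, with $n$ vertices. Replace each edge $uv$ by a $4$-cycle, with one vertex joined to $u$ and the opposite vertex joined to $v$. Call the other two vertices of the $4$-cycle its *middle* vertices.

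The resulting graph $G$ is planar, bipartite and $2$-connected, and has maximum degree $3$. It has $7n$ vertices and $9n$ edges, so its cycle space has dimension $2n+1$. We show that $\Gamma$ is Hamiltonian if and only if $G$ has a shattered set of size $2n$.

A Hamiltonian circuit lifts to a cycle $K$ of $G$ that misses $2n$ middle vertices. Each of these lies on an ear of $K$ avoiding the others. By Lemma 2(b), they form a shattered set.

Conversely, let $A$ be shattered with $|A|=2n$. There is a cycle $C_0$ avoiding $A$, and for each $a\in A$ there is a cycle $C_a$ meeting $A$ exactly in $a$. These cycles are linearly independent, so they form a basis of the cycle space. It follows that $C_0$ is the only cycle of $G-A$. Moreover, every edge lies on a basis cycle, so all edges at $a\in A$ lie on $C_a$. Thus $A$ consists of middle vertices.

Let $F_i$ be the set of edges of $\Gamma$ whose $4$-cycle has exactly $i$ vertices in $A$. Then $|F_1|+2|F_0|=n$. Each edge of $F_0$ gives a cycle of $G-A$, so $|F_0|\le1$ and $|F_1|\ge2$.

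Take two edges of $F_1$, with corresponding vertices $a,a'\in A$. A subgraph realising $\{a,a'\}$ has a cycle through both vertices. This projects to a cycle of $\Gamma$ that contains the two edges and lies in $F_0\cup F_1$. Every cycle in $F_0\cup F_1$ lifts to a cycle of $G-A$. By the uniqueness of $C_0$, there is only one such cycle, and $F_0=\varnothing$. This cycle contains all $n$ edges of $F_1$, so it is Hamiltonian. $\square$

## 7. Conclusion

For fixed $k\ge3$ and under ETH, we have determined how the time needed to compute $\mathrm{VC}_{k\text{-con}}$ depends on tree-width. We have also settled the three complexity questions of [17].

Two cases remain open. For $k\le2$, Theorem 5 applies but our lower bound does not, and we expect a much faster algorithm. For clique-width we have proved only the lower bound, and we ask whether it is tight. It would also be interesting to find the optimal dependence on tree-width for the VC-dimensions with respect to paths and cycles, whose decision problems are $\Sigma_3^p$-complete [18].

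## References

[1] T. Akiyama, T. Nishizeki, N. Saito, NP-completeness of the Hamiltonian cycle problem for bipartite graphs, *J. Inform. Process.* 3 (1980).

[2] R. Anderson, E. W. Mayr, A P-complete problem and approximations to it, Technical report, Stanford University, 1984.

[3] B. Bergougnoux, J. Dreier, L. Jaffke, A logic-based algorithmic meta-theorem for mim-width, SODA 2023; arXiv:2202.13335.

[4] B. Bergougnoux, M. M. Kanté, More applications of the $d$-neighbor equivalence: acyclicity and connectivity constraints, *SIAM J. Discrete Math.* 35 (2021).

[5] H. L. Bodlaender, A linear-time algorithm for finding tree-decompositions of small treewidth, *SIAM J. Comput.* 25 (1996).

[6] D. Chakraborty, F. Foucaud, D. Majumdar, P. Tale, Tight (double) exponential bounds for identification problems: Locating-Dominating Set and Test Cover, ISAAC 2024.

[7] M. R. Fellows, F. A. Rosamond, U. Rotics, S. Szeider, Clique-width is NP-complete, *SIAM J. Discrete Math.* 23 (2009).

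[8] F. Foucaud, E. Galby, L. Khazaliya, S. Li, F. Mc Inerney, R. Sharma, P. Tale, Problems in NP can admit double-exponential lower bounds when parameterized by treewidth or vertex cover, ICALP 2024.

[9] F. Foucaud, H. Gahlawat, F. Mc Inerney, P. Tale, The parameterized complexity of computing the VC-dimension, arXiv:2510.17451.

[10] M. R. Garey, D. S. Johnson, *Computers and Intractability*, Freeman, 1979.

[11] D. Haussler, E. Welzl, $\varepsilon$-nets and simplex range queries, *Discrete Comput. Geom.* 2 (1987).

[12] R. Impagliazzo, R. Paturi, F. Zane, Which problems have strongly exponential complexity?, *J. Comput. System Sci.* 63 (2001).

[13] L. M. Kirousis, M. Serna, P. Spirakis, Parallel complexity of the connected subgraph problem, *SIAM J. Comput.* 22 (1993).

[14] E. Kranakis, D. Krizanc, B. Ruf, J. Urrutia, G. Woeginger, The VC-dimension of set systems defined by graphs, *Discrete Appl. Math.* 77 (1997).

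[15] D. Lokshtanov, D. Marx, S. Saurabh, Slightly superexponential parameterized problems, *SIAM J. Comput.* 47 (2018).

[16] D. Marx, V. Mitsou, Double-exponential and triple-exponential bounds for choosability problems parameterized by treewidth, ICALP 2016.

[17] A. Munaro, The VC-dimension of graphs with respect to $k$-connected subgraphs, *Discrete Appl. Math.* 211 (2016); arXiv:1302.6500.

[18] M. Schaefer, Deciding the VC-dimension is $\Sigma_3^p$-complete, II, Technical report, DePaul University, 2000.

[19] S. Poljak, A note on stable sets and colorings of graphs, *Comment. Math. Univ. Carolinae* 15 (1974).

[20] V. N. Vapnik, A. Ya. Chervonenkis, On the uniform convergence of relative frequencies of events to their probabilities, *Theory Probab. Appl.* 16 (1971).

[21] D. B. West, *Introduction to Graph Theory*, 2nd ed., Prentice Hall, 2001.
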